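\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Dref}{D_{\mathrm{ref}}}
\newcommand{\Dtrain}{D_{\mathrm{train}}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\bf Explosion of Genetic Risk Scores under Data Mismatch: Sharp Tail Condition, Exact Growth Rate, and Limiting Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian polygenic risk scores are usually fitted by Gibbs sampling, with association summary statistics from one study and a linkage disequilibrium matrix from another. Dun, Chatterjee, Jin and Nishimura proved that a mismatch between the two inputs makes the posterior improper under heavy-tailed priors, and observed numerically that the sampler explodes. Impropriety alone does not imply explosion. We strengthen their theorem to a description of the sample paths. Among all normal scale-mixture priors, the sampler explodes under every mismatch if and only if the prior density satisfies $\log f(x)=o(x)$. This is strictly stronger than the condition for impropriety. For the priors in common use we find the exact rate: the norm of the $t$-th draw is $\exp\{(W+o(1))\gamma^t\}$ for a random $W\in(0,\infty)$, with $\gamma=2$ under polynomial tails and $\gamma=2-\alpha$ under the bridge prior with exponent $\alpha<1$. Rescaling does not rescue the output. The normalized weights converge almost surely to a random minimal linear dependency of the reference panel, so the limiting score is zero for every reference individual. Under polynomial tails and a generic mismatch, we also determine exactly which coefficients explode.
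\end{abstract}

\section{Introduction}

A polygenic risk score (PRS) predicts a trait by a linear combination of genotypes at many single nucleotide polymorphisms (SNPs). Its weights are commonly estimated from two inputs: the marginal effects reported by a genome-wide association study (GWAS), and a matrix of SNP correlations, or linkage disequilibrium (LD), computed on a separate reference panel. Bayesian methods combine an approximate likelihood for these inputs \citep{zhu2017} with a shrinkage prior, and report the average of a Gibbs sampler's draws \citep{ge2019}.

Disagreement between the inputs is a recognized source of instability, and has motivated quality control procedures and low-rank LD models \citep{prive2022,zheng2024}. \citet{dun2024} identified a mathematical cause. Their Theorem~1 shows that a heavy-tailed prior gives an improper posterior once the summary statistics leave the column space of the reference LD matrix. They also ran the PRS-CS software without its cap on the prior variances, and saw coefficients exceed $10^{20}$ before the program failed.

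Their theorem does not account for this experiment. An improper target rules out positive recurrence, but the chain may be either null recurrent or transient, and its output can look entirely ordinary \citep{hobert1996}. The theory of Gibbs samplers for normal scale mixtures has concentrated on convergence rates for proper targets \citep{papaspiliopoulos2008,pal2014,nishimura2023}. This includes the recent work of \citet{awadelkarim2026}, where a smallness condition on a drift along the null space of the design gives geometric ergodicity. To our knowledge, no existing result says whether the mismatched sampler diverges, how fast it does so, or what score it returns. The last question is separate from the others, because the ranking produced by a PRS is unchanged when all weights are multiplied by a positive number.

In this article, we answer the three questions for the model in the theorem of \citet{dun2024}. First, we give necessary and sufficient tail conditions for impropriety and for almost sure explosion, and show that they differ. Second, for polynomial-tailed and bridge priors, we prove that the growth is doubly exponential, compute its exponent, and identify the limit of the normalized score. Finally, for polynomial-tailed priors and a generic mismatch, we show that the exploding SNPs are exactly those involved in a linear dependency in the reference panel. All results hold from every starting point, and none restricts the behavior of the mixing distribution near zero beyond what the named prior specifies.

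\section{Gibbs Sampling with Mismatched GWAS Summary Statistics and LD Reference Data}

This section describes the sampler and determines the priors under which a mismatch forces it to explode.

\subsection{Approximate Likelihood, Shrinkage Prior, and Gibbs Sampler}

Let $\beta_{\mathrm{sum}}=X_{\mathrm{train}}^Ty_{\mathrm{train}}/N$ be the summary statistics for $P$ SNPs and $N$ individuals. Let $\Dref=X_{\mathrm{ref}}^TX_{\mathrm{ref}}/N_{\mathrm{ref}}$ be the reference LD matrix, and define $\Dtrain$ likewise. With $A=N\Dref$ and $b=N\beta_{\mathrm{sum}}$, the approximate likelihood of the effect sizes is
\[
L(\beta)=\exp\left(b^T\beta-\tfrac12\beta^TA\beta\right).
\]
Our proofs use only that $A$ is positive semidefinite. We write $b_\perp$ for the orthogonal projection of $b$ onto $\K=\nul(A)$, and call $b$ \emph{mismatched} if $b_\perp\neq0$. \citet{dun2024} assume that $y_{\mathrm{train}}$ has a density given $X_{\mathrm{train}}$. Since $b^Tv=y_{\mathrm{train}}^TX_{\mathrm{train}}v$, their condition $\nul(\Dref)\not\subset\nul(\Dtrain)$ then says exactly that $b$ is mismatched with probability one. We treat $b$ as fixed.

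The prior is $\beta_j\mid s_j\sim\mathcal N(0,s_j)$, where the variances $s_j=\tau^2\lambda_j^2$ are independent with a common distribution $G$ on $(0,\infty)$. As in their theorem, the global scale $\tau$ is fixed. Let $\varphi_s$ be the $\mathcal N(0,s)$ density. The marginal prior density, and the law of $s_j$ given $\beta_j=x\ne0$, are
\[
f(x)=\int\varphi_s(x)\,G(ds),\qquad G_x(ds)=\frac{\varphi_s(x)\,G(ds)}{f(x)}.
\]
The \emph{nominal posterior} is the possibly infinite measure
\[
\pi(d\beta,ds)=L(\beta)\prod_{j=1}^P\varphi_{s_j}(\beta_j)\,d\beta_j\,G(ds_j).
\]
For $S=\operatorname{diag}(s)$, put $\Sigma(s)=(A+S^{-1})^{-1}$ and $m(s)=\Sigma(s)b$. The Gibbs sampler starts at any $\beta^{(0)}$ with nonzero coordinates and alternates the updates
\begin{equation}\label{eq:gibbs}
s_j^{(t)}\sim G_{\beta_j^{(t)}}\ \text{ independently over } j,\qquad
\beta^{(t+1)}\sim\mathcal N\big(m(s^{(t)}),\Sigma(s^{(t)})\big).
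\end{equation}
We say that it \emph{explodes} if $\|\beta^{(t)}\|\to\infty$.

\subsection{Different Tail Conditions Govern Impropriety and Explosion}

Define the lower and upper exponential decay rates of the prior density by
\[
\kappa_-=\liminf_{x\to\infty}\frac{-\log f(x)}{x},\qquad
\kappa_+=\limsup_{x\to\infty}\frac{-\log f(x)}{x}.
\]
Because $f$ decreases on $(0,\infty)$, we have $\kappa_-=0$ if and only if $\int e^{rx}f(x)\,dx=\infty$ for all $r>0$. This is the heavy-tail assumption of \citet{dun2024}.

\begin{theorem}\label{thm:tail}
Let $\Dref$ be singular, and let $G$ and the starting point be arbitrary.
\begin{enumerate}[(a)]
\item The nominal posterior is improper for every mismatched $b$ if and only if $\kappa_-=0$.
\item The sampler explodes almost surely for every mismatched $b$ if and only if $\kappa_+=0$. More precisely, if $\kappa_+=0$ and $b$ is mismatched, then $t^{-1}\log\|\beta^{(t)}\|\to\infty$ almost surely. If $\|b_\perp\|_1<\kappa_+/2$, then explosion has probability zero.
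\end{enumerate}
\end{theorem}

\noindent The proof is in Section~\ref{sec:proof1} of the supplement. The ``if'' direction of (a) is due to \citet{dun2024}, and its converse is elementary. The substance of the theorem is (b).

The two conditions are not equivalent. Set $r_1=2$ and $r_{n+1}=e^{r_n}$, and let $G$ spread mass $2^{-n}$ uniformly over $[r_n/2,r_n]$ for each $n\geq1$. Then $f(\sqrt{r_n})$ is at least a constant times $2^{-n}r_n^{-1/2}$, so $\kappa_-=0$. On the other hand,
\[
f(r_n)\le\varphi_{r_n}(r_n)+\varphi_{r_{n+1}/2}(0)\le e^{-r_n/2},
\]
so $\kappa_+\ge1/2$. For $0<\|b_\perp\|_1<1/4$, the posterior is improper and yet the sampler almost surely does not explode. Explosion therefore cannot be deduced from impropriety, even within this model.

\section{Growth Rate and Limiting Score under Common Shrinkage Priors}

We now consider two classes of priors, each with an associated exponent $\gamma\in(1,2]$.
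\begin{itemize}
\item[(P)] \emph{Polynomial tails}, with $\gamma=2$. On some half-line, $G$ has a density $g$ that is regularly varying at infinity with index $-1-a$, where $a\ge0$.
\item[(B)] \emph{Bridge prior}, with $\gamma=2-\alpha$. Here $f(x)\propto\exp(-|x/\tau|^\alpha)$ and $0<\alpha<1$ \citep{polson2014}.
\end{itemize}
Class (P) contains the horseshoe, Student's $t$, and the Strawderman--Berger prior of PRS-CS. Both classes have $\kappa_+=0$.

\subsection{Doubly Exponential Growth along a Single Linear Dependency}

The possible limits are described by a standard notion from matroid theory \citep{oxley2011}.

\begin{definition}
A \emph{circuit} is a minimal set $\Gamma$ of SNPs whose columns in $X_{\mathrm{ref}}$ are linearly dependent. Equivalently, it is a minimal support of a nonzero vector in $\K$. The vectors of $\K$ supported in $\Gamma$ form a line. The circuit is \emph{mismatched} if $b$ is not orthogonal to this line, and then $v_\Gamma$ denotes the vector on it with $b^Tv_\Gamma=1$.
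\end{definition}

\begin{theorem}\label{thm:rate}
Assume (P) or (B), and let $b$ be mismatched. From every starting point, the following hold almost surely.
\begin{enumerate}[(a)]
\item The limits $W_j=\lim_{t}\gamma^{-t}\log\max(1,|\beta_j^{(t)}|)$ exist and are finite, and $W=\max_jW_j$ is positive. In particular,
\[
\|\beta^{(t)}\|=\exp\{(W+o(1))\gamma^t\}.
\]
\item The set $\{j:W_j=W\}$ is a mismatched circuit $\Gamma$. The draws and their averages $\bar\beta^{(t)}=t^{-1}\sum_{k=1}^t\beta^{(k)}$ satisfy
\[
\frac{\beta^{(t)}}{b^T\beta^{(t)}}\to v_\Gamma,\qquad
\frac{\bar\beta^{(t)}}{b^T\bar\beta^{(t)}}\to v_\Gamma .
\]
\end{enumerate}
Moreover, every mismatched circuit occurs in (b) with positive probability.
\end{theorem}

\noindent The proof is in Sections~\ref{sec:proof2} and~\ref{sec:bridge}.

By (a), each sweep eventually multiplies the number of digits in the largest coefficient by about $\gamma$. This factor depends neither on $\tau$ nor on the size of the mismatch. By (b), the normalized score concentrates on at most $\operatorname{rank}(\Dref)+1$ SNPs and satisfies $X_{\mathrm{ref}}v_\Gamma=0$ in the limit. Given $\Gamma$, the GWAS affects the direction of $v_\Gamma$ only through a sign. For example, suppose two SNPs have identical reference genotypes but different summary statistics. With positive probability, the whole score degenerates to the difference between those two genotypes, however strong the signal elsewhere.

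Under (B), the normalized draws approximately follow the reweighted least squares iteration known as FOCUSS. For that deterministic iteration, the descent property, the local convergence of order $2-\alpha$ at sparse points, and the instability of the other fixed points go back to \citet{gorodnitsky1997} and \citet{rao1999}; see also \citet{daubechies2010}. Our proof borrows these ideas. That noise keeps an iteration away from unstable points is familiar from stochastic approximation \citep{pemantle1990}. Here the relative noise vanishes doubly exponentially, and we give a direct argument suited to that situation.

\subsection{Identifying the Exploding Coefficients}

Theorem~\ref{thm:rate} describes the fastest coefficients. Under polynomial tails we can describe all of them. Let $J$ be the union of the circuits, that is, the set of SNPs whose reference genotypes are linear combinations of the others.

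\begin{theorem}\label{thm:all}
Assume (P), and suppose that $\Dref$ is singular and every circuit is mismatched. From every starting point, the following hold almost surely.
\begin{enumerate}[(a)]
\item $W_j>0$ for every $j\in J$, whereas $\beta_j^{(t)}=O(\sqrt{\log t})$ for every $j\notin J$.
\item The numbers $W_j$, $j\in J$, take exactly $\dim\nul(\Dref)$ distinct values.
\end{enumerate}
\end{theorem}

\noindent The proof is in Section~\ref{sec:proof3}. When $y_{\mathrm{train}}$ has a density, every circuit is mismatched with probability one unless the linear relation of some circuit also holds exactly in the training sample. Nonsingularity of $\Dtrain$ is thus sufficient. The coefficients in $J$ then separate into groups with different growth constants, one group for each dimension missing from the reference panel.

\section{Discussion}

Our results give a stronger reason for the remedy of \citet{dun2024}, which removes $b_\perp$ by projection. Once $b_\perp=0$, the likelihood is bounded and the sampler is positive Harris recurrent. Under (P) or (B), any nonzero $b_\perp$ instead leads to doubly exponential growth and a degenerate score. Changing the initial value, reducing $\tau$, averaging the draws, or normalizing the weights does not prevent this.

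The theorems concern the sampler \eqref{eq:gibbs} in exact arithmetic. They do not cover the additional updates of $\tau$ or of a residual variance found in some software. They are also asymptotic in $t$ and do not bound the length of the quiet period before the growth begins, which is the natural next question for practice. Theorem~\ref{thm:all} uses the persistent randomness of $s_j/\beta_j^2$ under polynomial tails, and we leave its analogue for the bridge prior open.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Notation and Estimates Valid for Every Prior}

The letters $c,C$ denote positive constants that depend only on $A$, $b$ and $G$ and may change between occurrences. We write $\br{x}=\max(1,|x|)$, and denote a single sweep of \eqref{eq:gibbs} by $\beta\to s\to\beta'$. Let $\F_t$ be the history up to and including $\beta^{(t)}$. We often use the conditional Borel--Cantelli lemma, and L\'evy's zero--one law: $\Pr(\mathcal D\mid\F_t)\to1_{\mathcal D}$ almost surely for every event $\mathcal D$ determined by the chain.

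We also use two results from linear algebra, valid for any subspace $\mathcal L\subset\R^n$.
\begin{itemize}
\item[(F1)] The projections onto $\mathcal L$ that are orthogonal for an inner product $\sum_iw_ix_iy_i$ have Euclidean operator norms bounded uniformly over $w\in(0,\infty)^n$ \citep{stewart1989,todd1990}. Hence the minimizer of $\sum_iw_iy_i^2$ over a fixed affine subspace is bounded uniformly in $w$.
\item[(F2)] Every nonzero $y\in\mathcal L$ is a sum of at most $n$ vectors $v\in\mathcal L$ of minimal support, each with $v_iy_i>0$ whenever $v_i\neq0$ \citep{rockafellar1969}. In particular, $|v_i|\le|y_i|$ for each summand.
\end{itemize}

In this section $b$ is mismatched. Define
\[
\mu_\Gamma(y)=\min_{j\in\Gamma}|y_j|,\qquad
\mu(y)=\max_{\Gamma\text{ mismatched}}\mu_\Gamma(y),\qquad
q(s)=b^Tm(s)>0 .
\]
Mismatched circuits exist because, by (F2), the circuit vectors span $\K$.

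\begin{lemma}\label{lem:circuit}
For all $y\in\R^P$ and all $j$, with an empty maximum read as zero,
\[
\mu(y)\ge c\,b^Ty-C\|Ay\|,\qquad \max_{\Gamma\ni j}\mu_\Gamma(y)\ge c|y_j|-C\|Ay\|.
\]
\end{lemma}
\begin{proof}
First let $y\in\K$, and decompose it by (F2). There are finitely many circuits, so a summand $v$ with support $\Gamma$ satisfies $\mu_\Gamma(y)\ge\mu_\Gamma(v)\ge c\|v\|$. If $b^Ty>0$, some summand has $b^Tv\ge b^Ty/P$, and its circuit is mismatched. If $y_j\ne0$, some summand has $|v_j|\ge|y_j|/P$. This proves both bounds on $\K$. A general $y$ is within $C\|Ay\|$ of $\K$, and each $\mu_\Gamma$ is Lipschitz.
\end{proof}

\begin{lemma}\label{lem:gauss}
For all $s\in(0,\infty)^P$,
\begin{equation}\label{eq:mean}
|m_j|\le Cs_j,\qquad \|Am\|\le C,\qquad \|m\|\le Cq,\qquad q\ge c\mu(s).
\end{equation}
Given $s$, the vector $A\beta'$ is Gaussian with uniformly bounded mean and covariance. Furthermore, there are standard normal variables $Z_j$ such that
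\begin{equation}\label{eq:upper}
|\beta_j'-m_j|\le\sqrt{s_j}\,|Z_j|,\qquad \br{\beta'_j}\le C(1+|Z_j|)\br{s_j},
\end{equation}
and
\begin{equation}\label{eq:lower}
\Pr\{\mu(\beta')<c\mu(s)\mid s\}\le C/\mu(s).
\end{equation}
\end{lemma}
\begin{proof}
By Lagrange multipliers, $(u,\theta)=(S^{-1}m,A^{1/2}m)$ minimizes $\sum_js_ju_j^2+\|\theta\|^2$ subject to $u+A^{1/2}\theta=b$. Thus (F1) gives the first two bounds in \eqref{eq:mean}. Similarly, $(y,\theta)=(m,A^{1/2}m)/q$ minimizes $\sum_jy_j^2/s_j+\|\theta\|^2$ subject to $\theta=A^{1/2}y$ and $b^Ty=1$, and the minimum is $1/q$. Then (F1) gives the third bound. Taking $y=v_\Gamma$ gives $1/q\le\|v_\Gamma\|^2/\mu_\Gamma(s)$, which is the fourth.

The statement about $A\beta'$ and \eqref{eq:upper} follow from $A\Sigma A\preceq A$ and $\Sigma\preceq S$. Since $b^T\beta'\sim\mathcal N(q,q)$, we have $b^T\beta'\ge q/2$ except with probability $4/q$. For any fixed $\epsilon>0$, we have $\|A\beta'\|\le\epsilon q$ except with probability $C/(\epsilon q)$. For small $\epsilon$, Lemma~\ref{lem:circuit} gives $\mu(\beta')\ge cq$ on these two events, which proves \eqref{eq:lower}.
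\end{proof}

For $|x'|\ge|x|$, the ratio $\varphi_s(x')/\varphi_s(x)$ increases in $s$. Therefore $G_x$ is stochastically increasing in $|x|$. This monotonicity lets us bring the chain into the region of growth with no assumption on the prior.

\begin{lemma}\label{lem:start}
From every starting point, $\limsup_t\min_j|\beta_j^{(t)}|=\infty$ almost surely.
\end{lemma}
\begin{proof}
Let $\tilde\beta^{(t)}$ be the sampler with the same prior and starting point, but with $(A,b)$ replaced by $(\bar a\,\Id,0)$, where $\bar a=\max_jA_{jj}$. Its target is proper and equivalent to Lebesgue measure, and it has a positive transition density. It is therefore Harris recurrent \citep[Corollary~1]{tierney1994}, and visits each set $\{y:\min_j|y_j|>R\}$ infinitely often.

It suffices to couple the chains so that $|\beta_j^{(t)}|\ge|\tilde\beta_j^{(t)}|$ for all $j$ and $t$. Suppose this holds before a sweep. By monotonicity we can arrange $s_j\ge\tilde s_j$ for all $j$. Now draw $\beta'_1,\dots,\beta'_P$ in turn. Given $s$ and the earlier coordinates, $\beta'_j$ is Gaussian. Its variance is at least its variance given all other coordinates, namely
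\[
(A_{jj}+1/s_j)^{-1}\ge(\bar a+1/\tilde s_j)^{-1}.
\]
Given $\tilde s$, the $\tilde\beta'_j$ are independent centered Gaussians with the variances on the right. So the conditional law of $|\beta'_j|$ stochastically dominates that of $|\tilde\beta'_j|$, and successive quantile couplings preserve the ordering.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}}\label{sec:proof1}

Completing the square on the column space of $A$ gives
\begin{equation}\label{eq:Lbound}
L(\beta)\le C\exp(b_\perp^T\beta).
\end{equation}

\begin{proof}[Proof of (a)]
For mismatched $b$, take $v\in\K$ with $\|v\|_\infty=1$ and $b^Tv>0$. For $x>1$, the cube $(x-1)v+[-1,1]^P$ has posterior mass at least $c\exp(x\,b^Tv)f(x)^P$. This is unbounded in $x$ when $\kappa_-=0$. Conversely, \eqref{eq:Lbound} shows that the posterior is proper whenever $\|b_\perp\|_\infty<\kappa_-$.
\end{proof}

\begin{proof}[Proof of (b) when $\kappa_+=0$]
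Fix $K>1$. The function $s\mapsto\varphi_s(x)$ increases on $(0,x^2]$. Hence, as $x\to\infty$,
\[
G_x(s\le Kx)\le\varphi_{Kx}(x)/f(x)\le\exp\{-x/(2K)+o(x)\}.
\]
Take $x=\mu(\beta)$. By monotonicity, the bound applies to each coordinate of a circuit attaining $\mu(\beta)$. So $\mu(s)\ge Kx$ except with probability $O(1/x)$. Together with \eqref{eq:lower}, this shows that for each $M>1$ there is $C_M$ such that
\begin{equation}\label{eq:double}
\Pr\{\mu(\beta')<M\mu(\beta)\mid\beta\}\le C_M/\mu(\beta).
\end{equation}
From a state with $\mu(\beta)\ge R$, the value of $\mu$ therefore at least doubles at every later sweep with probability at least $1-\sum_{k\ge0}C_2/(2^kR)=1-2C_2/R$. By Lemma~\ref{lem:start}, such a state is reached for every $R$. The strong Markov property gives $\liminf_t2^{-t}\mu(\beta^{(t)})>0$ almost surely. The right side of \eqref{eq:double} is then summable along the chain for every $M$. Thus $\mu(\beta^{(t+1)})/\mu(\beta^{(t)})\to\infty$, and $t^{-1}\log\|\beta^{(t)}\|\to\infty$.
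\end{proof}

\begin{proof}[Proof of (b) when $\|b_\perp\|_1<\kappa_+/2$]
We find boundaries across which the stationary flow is small, in the spirit of the recurrence criterion of \citet{nash1959}. Let $\mathcal R$ be the transition kernel of $\beta^{(t)}$, and write $\pi$ also for the two marginals of the nominal posterior. By Tonelli's theorem, $\pi\mathcal R=\pi$. With $Q_x=[-x,x]^P$ and $\mathcal N_s=\mathcal N(m(s),\Sigma(s))$, the flow out of $Q_x$ is
\[
\Phi(x)=\int_{Q_x}\pi(d\beta)\,\mathcal R(\beta,Q_x^c)=\int\pi(ds)\,\mathcal N_s(Q_x)\,\mathcal N_s(Q_x^c).
\]
Choose $\kappa$ with $2\|b_\perp\|_1<\kappa<\kappa_+$, and let $x\to\infty$ along a sequence on which $f(x)\le e^{-\kappa x}$. We have
\[
\Phi(x)\le\pi\big(\beta\in Q_x,\ \max_js_j>x/\kappa\big)+\pi\big(\beta\notin Q_x,\ \max_js_j\le x/\kappa\big).
\]
For $s_j>x/\kappa$, the density $\varphi_{s_j}$ is everywhere at most $e^{\kappa x/2}\varphi_{s_j}(x)$. By \eqref{eq:Lbound}, the first term is thus at most $Cx\exp(\|b_\perp\|_1x+\kappa x/2)f(x)$, which tends to zero. For the second term, use \eqref{eq:Lbound} and the Cauchy--Schwarz inequality under the prior $\mathcal N(0,S)$. This gives the bound $C\exp(x\|b_\perp\|^2/\kappa-\kappa x/4)$, which also tends to zero. Hence $\liminf_{x\to\infty}\Phi(x)=0$.

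Fix an integer $n$. Let $\nu$ be the expected occupation measure, before the first return to $Q_n$, of the chain started from $\pi|_{Q_n}$. It is the increasing limit of the measures $\nu_0=\pi|_{Q_n}$ and $\nu_{k+1}=\pi|_{Q_n}+(\nu_k\mathcal R)|_{Q_n^c}$, so $\nu\le\pi$ by induction. Let $e_n(\beta)$ be the probability that the chain started at $\beta$ explodes without returning to $Q_n$. Such a path must leave $Q_x$ for each $x>n$, so
\[
\int_{Q_n}e_n\,d\pi\le\int_{Q_x}\nu(d\beta)\,\mathcal R(\beta,Q_x^c)\le\Phi(x).
\]
Thus $e_n=0$ Lebesgue almost everywhere on $Q_n$. For $t\ge1$, the draw $\beta^{(t)}$ has a density. So the probability of exploding with a last visit to $Q_n$ at time $t$ is zero. Every exploding path has this form for some $n$ and some $t\geq1$, so explosion has probability zero.

Finally, since $A$ is singular, there are mismatched $b$ with $b_\perp$ arbitrarily small. This gives the ``only if'' statements in both (a) and (b).
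\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:proof2}

We need two lemmas. The first describes the update of a single variance.

\begin{lemma}\label{lem:scale}
Let $s\sim G_x$ with $x\neq0$.
\begin{enumerate}[(a)]
\item Under (P) or (B), for all $r\ge1$,
\[
\Pr(s>r\br{x}^\gamma)\le Cr^{-1/4},\qquad \Pr(s<|x|^\gamma/r)\le C(r^{-1}+|x|^{-1}).
\]
\item Under (P), for every interval $I\subset(0,\infty)$ of length $\ell>0$,
\[
\Pr(s/x^2\in I)\le C(\ell+|x|^{-1}),\qquad \liminf_{|x|\to\infty}\Pr(s/x^2\in I)>0.
\]
\item Under (B), put $\rho=\alpha\tau^{-\alpha}$. Then $\E\big|\rho s-|x|^\gamma\big|\le C\br{x}^{\gamma-\alpha/2}$. As $|x|\to\infty$, the ratio $(\rho s-|x|^\gamma)/|x|^{\gamma-\alpha/2}$ converges in law to a nondegenerate normal.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat large $|x|$. For bounded $|x|$, each inequality is either trivial or follows from monotonicity.

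Assume (P), and put $\xi=s/x^2$. By Potter's bounds \citep[Theorem~1.5.6]{bingham1987}, there is $s_*$ such that, for $s,x^2\ge s_*$, the ratio $g(s)/g(x^2)$ is within a factor $2\max(\xi,1/\xi)^{1/4}$ of $\xi^{-1-a}$. On $\{s\ge s_*\}$,
\[
\varphi_s(x)\,G(ds)=|x|g(x^2)\,\varphi_\xi(1)\,\frac{g(s)}{g(x^2)}\,d\xi .
\]
The set $\{s<s_*\}$ contributes at most $\varphi_{s_*}(x)$ to $f(x)$, which is smaller than any power of $1/|x|$. Hence $f(x)$ has exact order $|x|g(x^2)$. The law of $\xi$ therefore has mass $O(1/|x|)$ below $s_*/x^2$. Above that point it has a density that is at most $C\min(1,\xi^{-5/4})$ and is bounded below on each compact interval, uniformly in large $|x|$. This proves (b), and (a) under (P).

Assume (B), and put $\zeta=|x|^\gamma/(\rho s)$ and $n=\rho|x|^\alpha$. For $r>-n/2$,
\[
\E e^{-r\zeta}=\frac{f\big((x^2+2r|x|^\gamma/\rho)^{1/2}\big)}{f(x)}
=\exp\Big[-\frac n\alpha\big\{(1+2r/n)^{\alpha/2}-1\big\}\Big].
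\]
Expanding the exponent shows that $\E\zeta=1$, that $\operatorname{var}\zeta=\gamma/n$, and that $\sqrt n(\zeta-1)$ converges in law to $\mathcal N(0,\gamma)$. For $r>0$ the right side decreases in $n$, by concavity. So for $n\ge1$,
\[
\Pr(\zeta<1/r)\le e\,\E e^{-r\zeta}\le\exp\big[1-\{(1+2r)^{\alpha/2}-1\}/\alpha\big].
\]
This and Markov's inequality for $\zeta$ give (a). It also gives $\E\zeta^{-2}\le C$, whence $\E|\zeta^{-1}-1|\le Cn^{-1/2}$ by Cauchy--Schwarz. The delta method completes (c).
\end{proof}

The second lemma says that the current state predicts the limits $W_j$.

\begin{lemma}\label{lem:predict}
Under the assumptions of Theorem~\ref{thm:rate}, the limits $W_j$ exist and are finite almost surely. For every finite stopping time $t$,
\begin{equation}\label{eq:predict}
\E\big[(\gamma^tW_j-\log\br{\beta_j^{(t)}})^+\,\big|\,\F_t\big]\le C,\qquad
\E\big[(\log\br{\mu(\beta^{(t)})}-\gamma^tW)^+\,\big|\,\F_t\big]\le C .
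\end{equation}
\end{lemma}
\begin{proof}
We first prove the one-sweep bounds
\begin{equation}\label{eq:onestep}
\E\big[(\log\br{\beta'_j}-\gamma\log\br{\beta_j})^+\,\big|\,\beta\big]\le C,\qquad
\E\big[(\gamma\log\br{\mu(\beta)}-\log\br{\mu(\beta')})^+\,\big|\,\beta\big]\le C.
\end{equation}
The first follows from \eqref{eq:upper} and Lemma~\ref{lem:scale}(a). For the second, we may assume $x=\mu(\beta)\ge1$, and it suffices to show that
\[
\Pr\{\br{\mu(\beta')}<x^\gamma/R\mid\beta\}\le CR^{-1/2}
\]
for all $R$ above a constant. The event is empty unless $R\le x^\gamma$, in which case $1/x\le R^{-1/2}$. Lemma~\ref{lem:scale}(a) then gives $\mu(s)\ge x^\gamma/\sqrt R\ge\sqrt R$ except with probability $CR^{-1/2}$. Given this, \eqref{eq:lower} gives $\mu(\beta')\ge cx^\gamma/\sqrt R\ge x^\gamma/R$ except with probability $CR^{-1/2}$.

By \eqref{eq:onestep}, the upward increments of the nonnegative sequence $\gamma^{-k}\log\br{\beta_j^{(k)}}$ after time $t$ have conditional expected sum at most $C\gamma^{-t}$. So the sequence converges to a finite limit, and the first bound in \eqref{eq:predict} holds. The second follows by summing the downward increments of $\gamma^{-k}\log\br{\mu(\beta^{(k)})}$, whose limit is at most $W$.
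\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: positivity.} Apply \eqref{eq:predict} at the first time when $\mu(\beta^{(t)})\ge R$, which is finite by Lemma~\ref{lem:start}. We obtain $\Pr(W=0)\le C/\log R$ for all $R>1$. This proves (a).

\emph{Step 2: the normalized draws.} Put $V_t=b^T\beta^{(t)}$ and $z^{(t)}=\beta^{(t)}/V_t$. By Borel--Cantelli, almost surely for all large $t$ we have $s_j^{(t)}\le t^8\br{\beta_j^{(t)}}^\gamma$, $\|A\beta^{(t)}\|\le t$, and $|Z_j|\le t$ in \eqref{eq:upper}. By (a), it follows that
\[
\|\beta^{(t+1)}-m(s^{(t)})\|\le\|\beta^{(t+1)}\|^{1/2+o(1)} .
\]
Since $c\|m\|\le q=b^Tm$, this gives $V_{t+1}/q(s^{(t)})\to1$. Using also Lemma~\ref{lem:circuit}, we have for all large $t$
\begin{equation}\label{eq:norm}
c\|\beta^{(t)}\|\le V_t\le C\mu(\beta^{(t)}),\qquad V_{t+1}=V_t^{\gamma+o(1)},\qquad
\Big\|z^{(t+1)}-\frac{m(s^{(t)})}{q(s^{(t)})}\Big\|\le V_t^{-\gamma/2+o(1)} .
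\end{equation}
Let $E=\{j:W_j=W\}$ and $\HH=\{y\in\K:b^Ty=1\}$. The sequence $z^{(t)}$ is bounded, and each of its limit points lies in $\HH$ and vanishes outside $E$. Suppose $E$ is contained in a circuit $\Gamma$. Then $\Gamma$ is mismatched, $E=\Gamma$, and $z^{(t)}\to v_\Gamma$. Since $V_t\to\infty$, the weighted averages $\sum_{k\le t}V_kz^{(k)}/\sum_{k\le t}V_k$ have the same limit. Thus (b) holds on the event $\mathcal D$ that $E$ is contained in a circuit.

\emph{Step 3: every mismatched circuit can occur.} Adding the two bounds in \eqref{eq:predict} shows that, for $M>1$,
\begin{equation}\label{eq:trap}
\Pr(j\in E\mid\F_t)\le C/\log M\quad\text{whenever }\mu(\beta^{(t)})\ge M\br{\beta_j^{(t)}}.
\end{equation}
We can therefore fix $M$ so that $\Pr(E\subset\Gamma\mid\F_t)\ge1/2$ whenever $\beta^{(t)}$ lies in
\[
O_\Gamma=\{y:\mu(y)>M\br{y_j}\text{ for all }j\notin\Gamma\}.
\]
For mismatched $\Gamma$ this set is open and nonempty. As $\beta^{(1)}$ has a positive density, $\Pr(E=\Gamma)>0$.

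\emph{Step 4: $\Pr(\mathcal D)=1$ under (P).} Consider a state $\beta$ for which $x=\mu(\beta)$ is large and $x\ge c\|\beta\|$. By \eqref{eq:norm}, all late states are of this kind. Let $\Gamma$ attain $\mu(\beta)$, and fix $K>1$. By Lemma~\ref{lem:scale}(a,b) and independence, there is $p_K>0$ such that, with probability at least $p_K$,
\[
s_j\ge Kx^2\ \text{ for } j\in\Gamma,\qquad s_j\le Cx^2\ \text{ for } j\notin\Gamma .
\]
Given such $s$, \eqref{eq:upper} and \eqref{eq:lower} show that, with probability at least $1/2$, we have $\mu(\beta')\ge cKx^2$ and $\br{\beta'_j}\le Cx^2$ for all $j\notin\Gamma$. The constants do not depend on $K$, so $\beta'\in O_\Gamma$ once $K$ is large enough. Hence $\liminf_t\Pr(\mathcal D\mid\F_t)\ge p_K/4$ almost surely, and L\'evy's law gives $\Pr(\mathcal D)=1$.

It remains to show $\Pr(\mathcal D)=1$ under (B), which is done in the next section.
\end{proof}

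\section{Completion of the Proof of Theorem~\ref{thm:rate} for the Bridge Prior}\label{sec:bridge}

Under (B), the ratio $s_j/|\beta_j|^\gamma$ concentrates, so the argument of Step~4 is unavailable. Let $\K_0=\{w\in\K:b^Tw=0\}$. For $\sigma\in(0,\infty)^P$, consider the inner product $(y,w)_\sigma=\sum_jy_jw_j/\sigma_j$ with norm $\|\cdot\|_\sigma$. Let $\Pi_\sigma$ be the corresponding orthogonal projection onto $\K_0$, and let $Y(\sigma)$ be the point of $\HH$ with the smallest such norm. Then $Y(\sigma)=h-\Pi_\sigma h$ for every $h\in\HH$. Both $\Pi_\sigma$ and $Y(\sigma)$ are unchanged when $\sigma$ is multiplied by a scalar, and both are uniformly bounded by (F1). The FOCUSS map is $T(z)=Y(|z|^\gamma)$, with the power taken coordinatewise.

\begin{lemma}\label{lem:Y}
For all $s,\sigma,\tilde\sigma\in(0,\infty)^P$, we have $\|m(s)/q(s)-Y(s)\|\le C/q(s)$ and $|Y_j(\sigma)|\le C\sigma_j/\mu(\sigma)$. Moreover,
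\begin{equation}\label{eq:diff}
Y(\sigma)-Y(\tilde\sigma)=\Pi_\sigma d,\qquad\text{where }\ d_j=(\sigma_j-\tilde\sigma_j)\,Y_j(\tilde\sigma)/\tilde\sigma_j .
\end{equation}
In particular, $\|Y(\sigma)-Y(\tilde\sigma)\|\le C\|\sigma-\tilde\sigma\|/\mu(\tilde\sigma)$.
\end{lemma}
\begin{proof}
Let $y=m/q$. The vector $S^{-1}m=b-Am$ is orthogonal to $\K_0$ in the Euclidean sense, so $\Pi_sy=0$. Since $b^Ty=1$ and $\|Ay\|\le C/q$, some $h\in\HH$ lies within $C/q$ of $y$. The identity $y-Y(s)=(\Id-\Pi_s)(y-h)$ gives the first bound. It implies $Y(\sigma)=\lim_{n\to\infty}m(n\sigma)/q(n\sigma)$, so the second bound follows from \eqref{eq:mean}. Finally, the vector $d+Y(\tilde\sigma)$ has coordinates $\sigma_jY_j(\tilde\sigma)/\tilde\sigma_j$ and is therefore $\sigma$-orthogonal to $\K_0$. Thus $\Pi_\sigma d=-\Pi_\sigma Y(\tilde\sigma)=Y(\sigma)-Y(\tilde\sigma)$.
\end{proof}

\begin{proof}[Proof that $\Pr(\mathcal D)=1$ under (B)]
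\emph{Step 1: approximation by $T$.} By Lemma~\ref{lem:scale}(c), Markov's inequality and Borel--Cantelli,
\[
\big\|\rho s^{(t)}/V_t^\gamma-|z^{(t)}|^\gamma\big\|\le V_t^{-\alpha/2+o(1)} .
\]
Also $\mu(z^{(t)})\ge c$ eventually, by \eqref{eq:norm}. So \eqref{eq:norm} and Lemma~\ref{lem:Y} give, almost surely,
\begin{equation}\label{eq:approx}
\|z^{(t+1)}-Y(s^{(t)})\|\le V_t^{-\gamma/2+o(1)},\qquad
\|z^{(t+1)}-T(z^{(t)})\|\le V_t^{-\alpha/2+o(1)} .
\end{equation}
If $z_j^{(t)}\to0$ along a subsequence, then $\Pr(j\in E\mid\F_t)\to0$ along it by \eqref{eq:trap}, and L\'evy's law gives $j\notin E$. Hence $\liminf_t|z_j^{(t)}|>0$ for all $j\in E$, almost surely.

\emph{Step 2: convergence to one of finitely many points.} Let $\HH_E$ be the set of points of $\HH$ supported in $E$. It is nonempty because it contains the limit points of $z^{(t)}$. Let $h^{(t)}$ be its nearest point to $z^{(t)}$. Both $Az^{(t)}$ and the coordinates of $z^{(t)}$ outside $E$ decay doubly exponentially, and so does $\|z^{(t)}-h^{(t)}\|$.

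Put $F(y)=\sum_j|y_j|^\alpha$, and abbreviate $z=z^{(t)}$, $h=h^{(t)}$ and $\sigma=|z|^\gamma$. Concavity of $u\mapsto u^{\alpha/2}$ and Pythagoras' theorem give
\[
\frac2\alpha\{F(T(z))-F(z)\}\le\|T(z)\|_\sigma^2-\|z\|_\sigma^2
=\big(\|h\|_\sigma^2-\|z\|_\sigma^2\big)-\|T(z)-h\|_\sigma^2 .
\]
The term in parentheses is at most $\sum_{j\in E}(h_j^2-z_j^2)/\sigma_j=O(\|h-z\|)$, which is summable in $t$. By \eqref{eq:approx} and H\"older continuity, $|F(z^{(t+1)})-F(T(z^{(t)}))|$ is summable too. Since $F\ge0$ and $\sigma$ is bounded, we conclude that $\sum_t\|T(z^{(t)})-h^{(t)}\|^2<\infty$. Thus $T(z^{(t)})-z^{(t)}\to0$ and $z^{(t+1)}-z^{(t)}\to0$. In particular, the signs of $z_j^{(t)}$, $j\in E$, are eventually constant.

For $w\in\K_0$ supported in $E$, we have $(w,T(z))_\sigma=0$. Passing to the limit shows that every limit point of $z^{(t)}$ is a critical point of $F$ on $\HH_E$, with support exactly $E$ and the eventual sign pattern. For a given support and sign pattern, $F$ is strictly concave and has at most one critical point. So $z^{(t)}$ converges, and its limit has support $E$ and belongs to a deterministic set of at most $3^P$ points.

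If no nonzero $w\in\K_0$ is supported in $E$, then the vectors of $\K$ supported in $E$ are the multiples of the limit, and $E$ is a circuit. It therefore suffices to fix a point $z^*\in\HH$ whose support contains that of some nonzero $w\in\K_0$, and to prove $\Pr(z^{(t)}\to z^*)=0$. From now on $E$ denotes the support of $z^*$, and constants may depend on $z^*$ and $w$. We write $y_E$ for $y$ with its coordinates outside $E$ set to zero.

\emph{Step 3: two continuations of one path.} Fix $\theta$ with $\alpha/2<\theta<\gamma\alpha/2$, and a small $\delta>0$ to be chosen in Step~4. Let $\mathcal B_n$ be the event that, for all $k\ge n$,
\begin{gather*}
1\le V_k\le V_{k+1},\qquad\|z^{(k)}-z^*\|\le\delta,\\
\|z^{(k+1)}-Y(s^{(k)})\|+\|z^{(k+2)}-T(z^{(k+1)})\|\le V_k^{-\theta}\le\delta .
\end{gather*}
By \eqref{eq:norm} and \eqref{eq:approx}, almost every path with $z^{(t)}\to z^*$ belongs to some $\mathcal B_n$. Suppose that $\Pr(z^{(t)}\to z^*)>0$. By L\'evy's law, there are $n$ and a path along which
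\[
z^{(t)}\to z^*,\qquad T(z^{(t)})\to z^*,\qquad V_t\to\infty,\qquad\Pr(\mathcal B_n\mid\F_t)\to1.
\]
Fix this path. For $t\ge n$, follow it to time $t$ and then run two independent continuations $z^{(k)}$ and $\tilde z^{(k)}$. Both belong to $\mathcal B_n$ with probability tending to one as $t\to\infty$. Put $\Delta^{(k)}=z^{(k)}-\tilde z^{(k)}$ and $\epsilon=V_t^{-\theta}$. We will use the following consequence of $\|\Pi_\sigma y\|_\sigma\le\|y\|_\sigma$:
\begin{equation}\label{eq:leak}
\|(\Pi_\sigma y_E)_{E^c}\|^2\le\frac{\max_{j\notin E}\sigma_j}{\min_{j\in E}\sigma_j}\,\|y_E\|^2 .
\end{equation}

\emph{Step 4: differences in a cone expand.} Suppose both continuations belong to $\mathcal B_n$, and let $k\ge t+1$. Apply \eqref{eq:diff} with $\sigma=|z^{(k)}|^\gamma$ and $\tilde\sigma=|\tilde z^{(k)}|^\gamma$, noting that $Y(\tilde\sigma)$ is within $2\delta$ of $z^*$. The mean value theorem gives $d_j=(\gamma+O(\delta))\Delta_j^{(k)}$ for $j\in E$. Together with the bound on $Y_j$ in Lemma~\ref{lem:Y}, it gives $|d_j|\le C\eta|\Delta_j^{(k)}|$ for $j\notin E$, where $\eta=\delta^{\gamma-1}$. Therefore
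\[
\Delta^{(k+1)}=\gamma\,\Pi_\sigma\Delta^{(k)}_E+O(\eta\|\Delta^{(k)}\|+\epsilon).
\]
Since $\Delta^{(k)}$ is within $2\epsilon$ of $\K_0$, we have $\Pi_\sigma\Delta^{(k)}=\Delta^{(k)}+O(\epsilon)$. Using \eqref{eq:leak} and $\delta^{\gamma/2}\le\eta$, we find $C_0\geq1$, independent of small $\delta$, such that
\begin{align*}
\|\Delta^{(k+1)}_{E^c}\|&\le C_0\big(\eta\|\Delta^{(k)}\|+\epsilon\big),\\
\|\Delta^{(k+1)}\|&\ge\gamma\|\Delta^{(k)}\|-C_0\big(\|\Delta_{E^c}^{(k)}\|+\eta\|\Delta^{(k)}\|+\epsilon\big).
\end{align*}
Set $\omega=(\gamma-1)/(4C_0)$, and choose $\delta$ so that $C_0\eta\le\omega/2$. Consider the conditions
\begin{equation}\label{eq:cone}
\|\Delta_{E^c}\|\le\omega\|\Delta\|,\qquad C_0\epsilon\le\omega\|\Delta\|/2 .
\end{equation}
If $\Delta^{(k)}$ satisfies them, then $\|\Delta^{(k+1)}\|\ge\frac{1+\gamma}2\|\Delta^{(k)}\|$, and $\Delta^{(k+1)}$ satisfies them too. But $\|\Delta^{(k)}\|\le2\delta$ for all $k$. So $\Delta^{(t+1)}$ must violate \eqref{eq:cone} whenever both continuations belong to $\mathcal B_n$.

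\emph{Step 5: the first sweep puts the difference in the cone.} Now let $\sigma$ and $\tilde\sigma$ be the two independent draws of $\rho s^{(t)}/V_t^\gamma$, and define $d$ by \eqref{eq:diff}. With probability tending to one, $\Delta^{(t+1)}$ is within $2\epsilon$ of $\Pi_\sigma d$. By Lemmas~\ref{lem:scale}(c) and~\ref{lem:Y}, we have $\sigma,\tilde\sigma\to|z^*|^\gamma$ and $Y(\tilde\sigma)\to z^*$ in probability. For $j\notin E$,
\[
V_t^{\alpha/2}\,\E|\sigma_j-\tilde\sigma_j|\le C\big(\br{\beta_j^{(t)}}/V_t\big)^{\gamma-\alpha/2}\to0 .
\]
For $j\in E$, the normal limit in Lemma~\ref{lem:scale}(c) applies. So $V_t^{\alpha/2}d$ converges in law to a vector that vanishes outside $E$ and has independent nondegenerate normal coordinates on $E$.

By \eqref{eq:leak} and (F1), $V_t^{\alpha/2}(\Pi_\sigma d)_{E^c}\to0$ in probability. On the other hand, $(w,\Pi_\sigma d)_\sigma=(w,d)_\sigma$, and $V_t^{\alpha/2}(w,d)_\sigma$ has a nondegenerate normal limit. As $w$ is supported in $E$, it follows that $V_t^{\alpha/2}\|\Pi_\sigma d\|$ is bounded away from zero in probability. Since $V_t^{\alpha/2}\epsilon\to0$, the difference $\Delta^{(t+1)}$ satisfies \eqref{eq:cone} with probability tending to one. This contradicts Steps~3 and~4, and completes the proof of Theorem~\ref{thm:rate}.
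\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{sec:proof3}

Call a set $I$ of SNPs \emph{independent} if it contains no circuit, or equivalently if $\det A_{II}>0$. A \emph{basis} of a set $U$ is a maximal independent subset $B$ of it. For $k\in U\setminus B$, let $v^{(k)}$ be the unique vector of $\K$ supported in $B\cup\{k\}$ with $v_k^{(k)}=1$. Its support is a circuit, so $b^Tv^{(k)}\ne0$ under the assumptions of the theorem. Write $s^I=\prod_{i\in I}s_i$.

Applying Cramer's rule to $S^{-1}m=(\Id+AS)^{-1}b$ and expanding by columns gives
\begin{equation}\label{eq:cramer}
m_j=\frac{s_j\sum_{I\not\ni j}e_{I,j}\,s^I}{\sum_I\det(A_{II})\,s^I},\qquad
e_{I,j}=\det\begin{pmatrix}A_{II}&b_I\\A_{jI}&b_j\end{pmatrix}.
\end{equation}
Only independent sets $I$ contribute to either sum. If some $v\in\K$ is supported in $I\cup\{j\}$ and has $v_j=1$, then a row operation turns the last row into $(0,b^Tv)$, so
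\begin{equation}\label{eq:coef}
e_{I,j}=(b^Tv)\det A_{II}.
\end{equation}
The next lemma shows that cancellation in \eqref{eq:cramer} is too rare to stop the growth of any circuit.

\begin{lemma}\label{lem:each}
Under the assumptions of Theorem~\ref{thm:all}, for every circuit $\Gamma$ and finite stopping time $t$,
\begin{equation}\label{eq:each}
\E\Big[\big(\log\br{\mu_\Gamma(\beta^{(t)})}-2^t\min_{j\in\Gamma}W_j\big)^+\,\Big|\,\F_t\Big]\le C .
\end{equation}
\end{lemma}
\begin{proof}
Let $x=\mu_\Gamma(\beta)\ge1$ and $j\in\Gamma$. We show that
\begin{equation}\label{eq:goal}
\Pr(|\beta'_j|<x^2/R\mid\beta)\le CR^{-c}\qquad\text{for }1\le R\le x^2 .
\end{equation}
This gives the second bound in \eqref{eq:onestep} with $\mu_\Gamma$ in place of $\mu$. Summing increments as in Lemma~\ref{lem:predict} then gives \eqref{eq:each}.

Let $U=\{i:|\beta_i|\ge x\}$, which contains $\Gamma$. Put $y_i=\beta_i^2$ for $i\in U$ and $y_i=\min(s_i,x^2)$ for $i\notin U$. The greedy algorithm, which examines elements in order of decreasing weight, maximizes $y^I$ over independent sets \citep[Section~1.8]{oxley2011}. So some maximizer has the form $B\cup H$, with $B$ a basis of $U$ and $H\subset U^c$. Let $0<\epsilon\le1/2$. By Lemma~\ref{lem:scale}(a), we have $s_i\le y_i/\epsilon$ for all $i$ except with probability $C\epsilon^{1/4}$. The denominator of \eqref{eq:cramer} is then at most $C\epsilon^{-P}y^{B\cup H}$.

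For the numerator, condition on the $s_i$ with $i\notin U$, which fixes $y$, $B$ and $H$. The numerator becomes a polynomial in the independent variables $\xi_i=s_i/\beta_i^2$, $i\in U$, of degree at most one in each. We exhibit a large coefficient. A nonzero vector of $\K$ with support $\Gamma$ is a linear combination of the $v^{(k)}$ with $k\in\Gamma\setminus B$. So $v_j^{(k)}\ne0$ for one such $k$. Put $v=v^{(k)}/v_j^{(k)}$ and $I_0=(B\cup\{k\})\setminus\{j\}$. Then $I_0$ is also a basis of $U$, so $I_0\cup H$ is independent. By \eqref{eq:coef}, the coefficient of $\xi^{B\cup\{k\}}$ is
\[
y_k\,y^B\,(b^Tv)\sum_{H'\subset U^c}\det(A_{I_0\cup H',I_0\cup H'})\,s^{H'} .
\]
All terms of the sum are nonnegative. Keeping only $H'=H$ shows that the absolute value of the coefficient is at least $cx^2y^{B\cup H}$.

For $i\in U$ and real $a_0,a_1$ with $\max(|a_0|,|a_1|)=1$, Lemma~\ref{lem:scale}(a,b) gives
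\[
\Pr(|a_0+a_1\xi_i|\le\epsilon^2)\le C(\epsilon^{1/4}+x^{-1}).
\]
Indeed, if $|a_1|\ge\epsilon$, the event confines $\xi_i$ to an interval of length at most $2\epsilon$. Otherwise it forces $\xi_i\ge1/(2\epsilon)$. Now substitute the $\xi_i$ into the polynomial one at a time. Except with the displayed probability, each substitution leaves the largest absolute coefficient at least $\epsilon^2$ times its previous value. Combining this with the bound on the denominator, we get $|m_j|\ge c\epsilon^{3P}x^2$ except with probability $C(\epsilon^{1/4}+x^{-1})$.

Finally, a Gaussian variable with mean $m_j\neq0$ has density at most $C/|m_j|$ on the interval $[-|m_j|/2,|m_j|/2]$, whatever its variance. So $|\beta'_j|\ge\epsilon|m_j|$ except with probability $C\epsilon$. For large $R$, choose $\epsilon$ with $c\epsilon^{3P+1}=1/R$ and use $x^{-1}\le R^{-1/2}$ to obtain \eqref{eq:goal}. For bounded $R$ the claim is trivial.
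\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Apply \eqref{eq:each} at the first time when $\min_j|\beta_j^{(t)}|\ge R$, which is finite by Lemma~\ref{lem:start}. This gives $\Pr(\min_{j\in\Gamma}W_j=0)\le C/\log R$ for all $R>1$. Hence $W_j>0$ for all $j\in J$, almost surely. For $j\notin J$, Lemma~\ref{lem:circuit} gives $|\beta_j^{(t)}|\le C\|A\beta^{(t)}\|$. This is $O(\sqrt{\log t})$ by Lemma~\ref{lem:gauss} and Borel--Cantelli.

(b) Let $j\in J$. By Lemma~\ref{lem:circuit} and the bound on $\|A\beta^{(t)}\|$, some circuit through $j$ is contained in $\{i:W_i\ge W_j\}$. Consider the space of vectors of $\K$ supported in $\{i:W_i\ge r\}$. Its dimension therefore increases each time $r$, moving downward, reaches one of the values $W_j$, $j\in J$. So there are at most $\dim\K$ distinct values.

For the reverse inequality, fix a large $M$. By (a), $\min_{j\in J}|\beta_j^{(t)}|\to\infty$. At a late state $\beta=\beta^{(t)}$, consider the event that $s_j/\beta_j^2\in[(2M)^i,2(2M)^i]$ for every $j\in J$, where $i$ is the rank of $|\beta_j|$ within $J$ in increasing order. By Lemma~\ref{lem:scale}(b), its conditional probability is at least some $p_M>0$. On this event, the $s_j$ with $j\in J$ exceed $M$, and any two of them differ by a factor of at least $M$.

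Let $B$ maximize $s^B$ over independent subsets of $J$. It is a basis of $J$, so $|J\setminus B|=\dim\K$. Any other independent $I\subset J$ can be improved by adding or exchanging one element, so $s^I\le s^B/M$. Also, $B\cup H$ is independent for every $H\subset J^c$. Hence the terms of the two sums in \eqref{eq:cramer} with $I\cap J\ne B$ are at most $C/M$ times the denominator in absolute value. Applying \eqref{eq:coef} to the other terms gives
\[
m_k/s_k=b^Tv^{(k)}+O(1/M)\qquad\text{for }k\in J\setminus B .
\]
For large $M$, Lemma~\ref{lem:gauss} now shows that, with conditional probability at least $1/2$, we have $\|A\beta'\|\le C$ and $cs_k\le|\beta'_k|\le Cs_k$ for all $k\in J\setminus B$. By Lemma~\ref{lem:circuit}, each such $k$ then lies in a circuit $\Gamma$ with $\mu_\Gamma(\beta')\ge cs_k$. Apply \eqref{eq:predict} and \eqref{eq:each} at time $t+1$. With a further conditional probability of at least $1/2$,
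\[
|2^{t+1}W_k-\log s_k|\le C\qquad\text{for all }k\in J\setminus B .
\]
The constant does not depend on $M$. If $\log M>2C$, these $\dim\K$ numbers $W_k$ are distinct. So, almost surely, the conditional probability given $\F_t$ of having at least $\dim\K$ distinct values is at least $p_M/4$ for all large $t$. L\'evy's law completes the proof.
\end{proof}

\end{document}
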